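# Group Sparse Low-Rank Tensor Factorization: A Short Proof via QR Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Group sparsity of t-product factors is an inexpensive substitute for tensor rank regularization. Yu, Dai, and Zhang justified it by a theorem that identifies the tubal rank with the least number of nonzero lateral slices and compares the factor penalty with the tensor Schatten-$p$ norm. The established routes to such comparisons depend on singular value inequalities for matrix products or sums, or on the theory of superstochastic matrices. This paper proves the full theorem without these tools. After the lateral slices are sorted, the lower bound follows from a QR factorization, the tangent line of $t^p$, and the Cauchy–Schwarz and Young inequalities. A short addition gives the exact minimum of the penalty and the optimal constants.

**Index Terms**—Low-rank tensor factorization, group sparsity, tubal rank, Schatten-$p$ norm, QR factorization.

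## I. Introduction

Low-rank tensor models based on the t-product [2] are widely used to separate the background of a hyperspectral image from its anomalies. Penalizing singular values directly calls for singular value decompositions (SVDs) at every iteration, so Yu, Dai, and Zhang [1] instead penalize the lateral slices of two factors. Their factorization theorem [1, Theorem 3.1] supports this model, and we take it as the main theorem of [1]. Its first statement concerns the tubal rank and has antecedents in [3], [4]. Its second statement bounds the minimal penalty above and below by multiples of the $p$th power of the tensor Schatten-$p$ norm. The difficulty lies in the lower bound.

Existing proofs of lower bounds of this type fall into product based, sum based, and relaxation based arguments. Product based arguments first bound the Schatten quasi-norm of a product by those of its factors [5]–[7], typically through Horn's inequalities and log-majorization [8, Section 3.3]. A second lemma then compares the singular values of each factor with its column norms. Tao, Qian, and Pan [9, Proposition 2.1] follow this route for matrices with equal exponents. Sum based arguments split the product into rank-one terms and invoke the subadditivity theorems of McCarthy, Rotfel'd, or Thompson [10], [11]. This is the route of Giampouras *et al.* [12, Theorem 2], the shortest earlier argument that we know; see also [13]. Relaxation based arguments pass to doubly superstochastic matrices and their extreme points [14]. The proof in [1] is deferred to supplementary material that was not available to us, so our comparison is with these three routes.

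Each route has two costs. First, its essential step is an imported theorem of matrix analysis. Second, it treats one Fourier slice at a time, so a further concavity argument is needed to combine the frequencies. We avoid both by replacing $t^p$ with tangent lines whose base points are shared by all frequencies. The contributions are as follows.

- We prove [1, Theorem 3.1] for all admissible exponents and factor widths. No singular value inequality or majorization result is invoked. Beyond basic linear algebra, only the existence of the SVD and the QR factorization is needed.
- As a by-product, we compute the minimal penalty exactly and obtain the best constants in both bounds.

Section II fixes the notation. Section III contains the complete proof, Section IV gives the exact minimum, and Section V concludes. The Appendix treats the other two theorems of [1]: one is immediate, and the other, on convergence, fails as stated.

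## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $A^H$ for the conjugate transpose of a matrix. For a real third order tensor $\mathcal X$, let $\bar X^{(k)}$, $k\in[n_3]$, be the frontal slices of its unnormalized discrete Fourier transform (DFT) along the third mode. A family of slices is the DFT of a real tensor exactly when it is *conjugate symmetric*, meaning that the slices with indices $k$ and $2-k \pmod{n_3}$ are complex conjugates.

Throughout, $\mathcal X\in\mathbb R^{n_1\times d\times n_3}$ and $\mathcal Y\in\mathbb R^{n_2\times d\times n_3}$. The $j$th columns of $\bar X^{(k)}$ and $\bar Y^{(k)}$ are $\boldsymbol x_{jk}$ and $\boldsymbol y_{jk}$. We recall the standard notions in their Fourier form.

**Definition 2.1 (t-product [2]).** The relation $\mathcal Z=\mathcal X*\mathcal Y^\top$ means that
$$
\bar Z^{(k)}=\sum_{j=1}^d\boldsymbol x_{jk}\boldsymbol y_{jk}^H,\qquad k\in[n_3].\tag{1}
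$$

**Definition 2.2 (tubal rank and t-SVD [1], [2]).** The tubal rank of $\mathcal Z$ is $r=\operatorname{rank}_t(\mathcal Z)=\max_k\operatorname{rank}\bar Z^{(k)}$. The t-SVD provides SVDs
$$
\bar Z^{(k)}=\sum_{j=1}^r\sigma_{jk}\boldsymbol u_{jk}\boldsymbol v_{jk}^H,\qquad \sigma_{1k}\ge\dots\ge\sigma_{rk}\ge0,
$$
whose singular values and unit singular vectors are conjugate symmetric in $k$.

**Definition 2.3 (tensor Schatten-$p$ norm and group penalty [1]).** For $p,q>0$,
$$
\|\mathcal Z\|_{S_p}^p=\frac1{n_3}\sum_{k=1}^{n_3}\sum_{j=1}^r\sigma_{jk}^p,\qquad 
\|\mathcal X\|_{F,q}=\sum_{j=1}^d\|\mathcal X(:,j,:)\|^q .
$$
The number of nonzero lateral slices $\mathcal X(:,j,:)$ is denoted by $\|\mathcal X\|_{F,0}$.

Parseval's identity reads
$$
\|\mathcal X(:,j,:)\|^2=\frac1{n_3}\sum_{k=1}^{n_3}\|\boldsymbol x_{jk}\|^2.\tag{2}
$$
We also use two forms of the weighted arithmetic–geometric mean inequality, namely the tangent line bound and Young's inequality:
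$$
t^p\le(1-p)c^p+p\,c^{p-1}t\qquad(t\ge0,\ c>0,\ 0<p\le1),\tag{3}
$$
$$
\frac{(ab)^p}{p}\le\frac{a^{p_1}}{p_1}+\frac{b^{p_2}}{p_2}\qquad\Big(a,b\ge0,\ p_1,p_2>0,\ \frac1p=\frac1{p_1}+\frac1{p_2}\Big).\tag{4}
$$

## III. A Short Proof of the Factorization Theorem

This section states the theorem, proves one matrix estimate, and averages that estimate over the frequencies.

### A. The Factorization Theorem

**Theorem 3.1 (Yu, Dai, and Zhang [1]).** *Let $\mathcal Z\in\mathbb R^{n_1\times n_2\times n_3}$ have tubal rank $r\le d\le\min\{n_1,n_2\}$, and let all minima range over the real factorizations $\mathcal Z=\mathcal X*\mathcal Y^\top$ of width $d$.*

*(1) One has*
$$
r=\tfrac12\min\big(\|\mathcal X\|_{F,0}+\|\mathcal Y\|_{F,0}\big)=\min\|\mathcal X\|_{F,0}=\min\|\mathcal Y\|_{F,0}.
$$

*(2) If $p_1,p_2\in(0,2]$ and $1/p=1/p_1+1/p_2$, then*
$$
\frac1p\|\mathcal Z\|_{S_p}^p\le\min\Big(\frac{\|\mathcal X\|_{F,p_1}}{p_1}+\frac{\|\mathcal Y\|_{F,p_2}}{p_2}\Big)\le\Big(\frac{n_3^{1-p_1/2}}{p_1}+\frac{n_3^{1-p_2/2}}{p_2}\Big)\|\mathcal Z\|_{S_p}^p .
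$$

### B. A Triangular Estimate

**Lemma 3.1.** *Let $A=XY^H$, where $X=[\boldsymbol x_1,\dots,\boldsymbol x_s]$ and $Y=[\boldsymbol y_1,\dots,\boldsymbol y_s]$ are complex matrices, and let $\sigma_1\ge\dots\ge\sigma_m$ be the nonzero singular values of $A$. For $0<p\le1$ and any numbers $c_1\ge\dots\ge c_s>0$,*
$$
\sum_{l=1}^m\sigma_l^p\le(1-p)\sum_{j=1}^sc_j^p+p\sum_{j=1}^sc_j^{p-1}\|\boldsymbol x_j\|\,\|\boldsymbol y_j\|.
$$

**Proof.** We may assume $A\ne0$, so that $1\le m\le s$. Take a compact SVD $A=U\Sigma V^H$ and a QR factorization $U^HX=QR$, where $Q$ is an $m\times m$ unitary matrix and $R_{ij}=0$ for $i>j$. Put $T=Q^HV^HY$. Since $U$ and $V$ have orthonormal columns, the $j$th columns of $R$ and $T$ have norms at most $\|\boldsymbol x_j\|$ and $\|\boldsymbol y_j\|$.

The $i$th diagonal entry of the identity $Q^H\Sigma Q=RT^H$ is
$$
\sum_l|Q_{li}|^2\sigma_l=\sum_{j\ge i}R_{ij}\overline{T_{ij}} .
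$$
Since $c_i^{p-1}\le c_j^{p-1}$ for $j\ge i$, the Cauchy–Schwarz inequality gives
$$
\sum_{i,l}|Q_{li}|^2c_i^{p-1}\sigma_l\le\sum_jc_j^{p-1}\sum_i|R_{ij}|\,|T_{ij}|\le\sum_jc_j^{p-1}\|\boldsymbol x_j\|\,\|\boldsymbol y_j\|.\tag{5}
$$
By (3), $\sigma_l^p\le(1-p)c_i^p+p\,c_i^{p-1}\sigma_l$. Multiply by $|Q_{li}|^2$ and sum over $i,l\in[m]$. The rows and columns of $Q$ are unit vectors and $m\le s$, so (5) yields the claim. ∎

### C. Proof of Theorem 3.1

Zero factors settle the case $\mathcal Z=0$, so assume $\mathcal Z\neq0$. Note that $p\le1$ because $p_1,p_2\le2$.

*1) Lower bounds.* Given any factorization, set
$$
c_j=\|\mathcal X(:,j,:)\|\,\|\mathcal Y(:,j,:)\|.
$$
Reorder the slice pairs so that $c_1\ge\dots\ge c_s>0$ and $c_j=0$ for $j>s$. Only the first $s$ terms of (1) can be nonzero, so
$$
r\le s\le\min\{\|\mathcal X\|_{F,0},\|\mathcal Y\|_{F,0}\}.\tag{6}
$$
By the Cauchy–Schwarz inequality and (2),
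$$
\frac1{n_3}\sum_k\|\boldsymbol x_{jk}\|\,\|\boldsymbol y_{jk}\|\le c_j.\tag{7}
$$
Apply Lemma 3.1 to every $\bar Z^{(k)}$ with these same numbers $c_1,\dots,c_s$, and average over $k$. Using (7) and then (4), we obtain
$$
\frac1p\|\mathcal Z\|_{S_p}^p\le\frac1p\sum_{j=1}^sc_j^p\le\frac{\|\mathcal X\|_{F,p_1}}{p_1}+\frac{\|\mathcal Y\|_{F,p_2}}{p_2}.\tag{8}
$$

*2) Upper bounds.* Split the singular values in the usual way [5], [6]:
$$
\boldsymbol x_{jk}=\sigma_{jk}^{p/p_1}\boldsymbol u_{jk},\qquad \boldsymbol y_{jk}=\sigma_{jk}^{p/p_2}\boldsymbol v_{jk}\qquad(j\le r),
$$
with zero columns for $r<j\le d$. These columns are conjugate symmetric and satisfy (1), so they define real factors of $\mathcal Z$. Each factor has $r$ nonzero lateral slices, which together with (6) proves the first statement.

Since $t^{p_1/2}$ is subadditive, (2) gives
$$
\|\mathcal X\|_{F,p_1}=\sum_{j=1}^r\Big(\frac1{n_3}\sum_k\sigma_{jk}^{2p/p_1}\Big)^{p_1/2}\le n_3^{-p_1/2}\sum_{j,k}\sigma_{jk}^p=n_3^{1-p_1/2}\|\mathcal Z\|_{S_p}^p,
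$$
and likewise for $\mathcal Y$ with $p_2$. The minimum is attained because the penalty is continuous and coercive on the closed, nonempty set of factorizations. Together with (8), this proves the second statement. ∎

**Remark 3.1.** The step that replaces the imported theorems is (5). Sorting makes the tangent slopes nondecreasing, and triangularity ensures that the $j$th column meets only the first $j$ slopes. Because the base points $c_j$ do not depend on $k$, combining the frequencies requires only (7).

**Remark 3.2.** The individual devices are classical. Averaging against $|Q_{li}|^2$ goes back to Schur and is used in [9, Lemma 2.3]. Tangent lines with monotone slopes are standard in majorization theory [15]. When $c_j=\|\boldsymbol x_j\|\|\boldsymbol y_j\|$, Lemma 3.1 is the known inequality behind [12, Theorem 2]. Our contribution is its direct QR proof and its use with shared base points.

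## IV. Exact Value of the Group Sparse Penalty

This section is not needed for Theorem 3.1. It shows that (5) also determines the minimum.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1(2), let $\tau_j=\frac1{n_3}\sum_k\sigma_{jk}$ for $j\in[r]$. Then*
$$
\min\Big(\frac{\|\mathcal X\|_{F,p_1}}{p_1}+\frac{\|\mathcal Y\|_{F,p_2}}{p_2}\Big)=\frac1p\sum_{j=1}^r\tau_j^p\le\frac{n_3^{1-p}}p\|\mathcal Z\|_{S_p}^p .
$$

**Proof.** Birkhoff's theorem states that every doubly stochastic matrix is a convex combination of permutation matrices [15]. Apply it to $(|Q_{li}|^2)$. The sequences $c_i^{p-1}$ and $\sigma_i$ are oppositely ordered, so by the rearrangement inequality the left side of (5) is at least $\sum_{i\le m}c_i^{p-1}\sigma_i$.

Take any factorization, with $c_j$ and $s$ as in Section III-C. Averaging the resulting bound over the Fourier slices and using (7) gives
$$
\sum_{j=1}^rc_j^{p-1}\tau_j\le\sum_{j=1}^sc_j^p .
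$$
By (3) with $t=\tau_j$ and $c=c_j$, it follows that $\sum_{j\le r}\tau_j^p\le\sum_{j\le s}c_j^p$. The second inequality in (8) now shows that the penalty is at least $\frac1p\sum_j\tau_j^p$.

For equality, note that $\tau_j>0$ for $j\le r$, and take
$$
\boldsymbol x_{jk}=\tau_j^{p/p_1}\sqrt{\sigma_{jk}/\tau_j}\;\boldsymbol u_{jk},\qquad 
\boldsymbol y_{jk}=\tau_j^{p/p_2}\sqrt{\sigma_{jk}/\tau_j}\;\boldsymbol v_{jk},
$$
with all other columns zero. These columns define real factors of $\mathcal Z$, and (2) gives $\|\mathcal X(:,j,:)\|^{p_1}=\|\mathcal Y(:,j,:)\|^{p_2}=\tau_j^p$. Finally, subadditivity gives $\tau_j^p\le n_3^{-p}\sum_k\sigma_{jk}^p$. ∎

**Remark 4.1.** The constants $1/p$ and $n_3^{1-p}/p$ are optimal. The first is attained when all Fourier slices are equal, and the second when only the first Fourier slice is nonzero. By (4) with $a=b=n_3^{-1/2}$, the constant $n_3^{1-p}/p$ never exceeds the upper constant in Theorem 3.1. It is strictly smaller when $n_3>1$ and $p_1\ne p_2$.

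**Remark 4.2.** The weighted matrix inequality in the first paragraph of the proof appears, in an equivalent form for real matrices, in Iglesias, Olsson, and Valtonen Örnhag [14], who also use Birkhoff's theorem. The exact tensor identities in [7] penalize each frequency separately, whereas the penalty here couples all frequencies of a lateral slice.

## V. Conclusions

The factorization theorem of [1] follows from one triangular estimate, applied with the same tangent lines at every frequency. The estimate also shows that the minimal group sparse penalty equals $1/p$ times the sum of the $p$th powers of the frequency-averaged singular values.

## Appendix: The Other Two Theorems of [1]

This appendix uses the notation of [1] and is independent of the preceding sections. Recall that $\phi(e,\vartheta)=e^2/(2\vartheta)+\vartheta/2$ for $\vartheta>0$, that $\phi(0,0)=0$, and that $\phi=\infty$ otherwise. Recall also that $\varPhi(\mathcal E,\varTheta)=\sum_{i,j}\phi(\|\mathcal E_{ij:}\|,\varTheta_{ij})$.

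*1) The grouping penalty.* The quantity $\Psi_{\boldsymbol\alpha}(\mathcal E)$ is the minimum of $\varPhi(\mathcal E,\varTheta)$ subject to $\|\nabla_u\varTheta\|_0\le\alpha_u$ for $u=1,2$. Both parts of [1, Theorem 3.2] follow from $\min_\vartheta\phi(e,\vartheta)=|e|$. If $\boldsymbol\alpha=(0,0)$, then $\varTheta$ has a constant value $\vartheta$ and $\varPhi=n_1n_2\,\phi(\|\mathcal E\|/\sqrt{n_1n_2},\vartheta)$, whose minimum is $\sqrt{n_1n_2}\|\mathcal E\|$. If $\alpha_1,\alpha_2\ge n_1n_2$, the constraints are void and the minimum is $\sum_{i,j}\|\mathcal E_{ij:}\|$.

*2) The convergence statement.* According to [1, Theorem 4.1], if the multipliers in [1, Algorithm 4.1] are bounded, then every accumulation point is a Karush–Kuhn–Tucker (KKT) point. This needs a further hypothesis when the penalty parameter grows geometrically.

Take $\mathcal H=0$, $\gamma=\beta_1^0=1$, and $\rho_1=3/2$, one of the growth rates used in [1]. Start from $\varTheta^0=\Upsilon^0=2\cdot\mathbf 1$, where $\mathbf 1$ is the all-ones matrix, with all other primal variables and all multipliers zero. Constant matrices have zero differences, and $\phi(0,\vartheta)=\vartheta/2$ for $\vartheta\ge0$. By induction, the updates therefore keep the other variables and the multipliers at zero and give $\varTheta^t=\Upsilon^t=\theta_t\mathbf 1$, where
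$$
\theta_{t+1}=\max\Big\{\theta_t-\frac{\gamma}{2\beta_1^t},\,0\Big\},\qquad\text{so that}\qquad\theta_t=\frac12+\frac32\Big(\frac23\Big)^t .
$$
The iterates converge to a point with $\mathcal E=0$, $\varTheta=\frac12\mathbf 1$, and $\Lambda_2=0$. The function $\varPhi$ is smooth there, and stationarity in $\varTheta$ requires $\gamma/2+(\Lambda_2)_{ij}=0$. This fails, so the limit is not a KKT point.

## References

[1] Q. Yu, Y.-H. Dai, and X. Zhang, "Hyperspectral anomaly detection via group sparse low-rank tensor factorization with automatic anomaly grouping," arXiv:2609.08121, 2026.

[2] M. E. Kilmer and C. D. Martin, "Factorization strategies for third-order tensors," *Linear Algebra Appl.*, vol. 435, pp. 641–658, 2011.

[3] J. Fan, L. Ding, Y. Chen, and M. Udell, "Factor group-sparse regularization for efficient low-rank matrix recovery," in *Adv. Neural Inf. Process. Syst.*, vol. 32, 2019.

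[4] Q. Yu, Y.-H. Dai, and M. Bai, "Spectral-spatial extraction through layered tensor decomposition for hyperspectral anomaly detection," arXiv:2503.05183, 2025.

[5] F. Shang, Y. Liu, and J. Cheng, "Unified scalable equivalent formulations for Schatten quasi-norms," arXiv:1606.00668, 2016.

[6] C. Xu, Z. Lin, and H. Zha, "A unified convex surrogate for the Schatten-$p$ norm," arXiv:1611.08372, 2016.

[7] B. Wang, F. Zhang, W. Wang, and J. Wang, "Robust low-rank tensor completion via factorized weighted tensor Schatten-$p$ norm minimization," arXiv:2609.14307, 2026.

[8] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge Univ. Press, 1991.

[9] T. Tao, Y. Qian, and S. Pan, "Convergence of the majorized PAM method with subspace correction for low-rank composite factorization model," arXiv:2406.04588, 2024.

[10] C. A. McCarthy, "$c_p$," *Israel J. Math.*, vol. 5, pp. 249–271, 1967.

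[11] R. C. Thompson, "Convex and concave functions of singular values of matrix sums," *Pacific J. Math.*, vol. 66, pp. 285–290, 1976.

[12] P. Giampouras, R. Vidal, A. Rontogiannis, and B. D. Haeffele, "A novel variational form of the Schatten-$p$ quasi-norm," in *Adv. Neural Inf. Process. Syst.*, vol. 33, pp. 21453–21463, 2020.

[13] M. Valtonen Örnhag, C. Olsson, and A. Heyden, "Bilinear parameterization for differentiable rank-regularization," arXiv:1811.11088, 2018.

[14] J. P. Iglesias, C. Olsson, and M. Valtonen Örnhag, "Accurate optimization of weighted nuclear norm for non-rigid structure from motion," arXiv:2003.10281, 2020.

[15] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
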